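# Refuting a hypothesis space one axiom at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Mukouchi and Arikawa on machine discovery: for every $n$, the length-bounded elementary formal systems (EFSs) with at most $n$ axioms are refutably inferable from complete data, even when the machine must invent auxiliary predicates.

First we show that an atom which an EFS fails to derive confines a missing axiom to a finite list. Then we let a machine try the members of that list recursively, to depth $n$. The machine either stays with a correct EFS or exhausts a finite tree, and in the second case the whole class is inconsistent with the facts read. The proof needs no normal form for EFSs and no enumeration of whole systems.

## 1. Introduction

A machine that looks for a theory behind observed facts may have been given the wrong space of theories. Gold's identification in the limit [4] demands nothing of the machine in that event. Mukouchi and Arikawa [8] proposed that it should then stop and reject the space. Their main result [8, Theorem 27] says that this is possible for the length-bounded EFSs with at most $n$ axioms. These spaces are rich, since every context-sensitive language of nonempty strings is defined in one of them [2].

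The difficulty is that the space is infinite and must be rejected after finitely many tests. The original proof eliminates all systems with one axiom, then all systems with two axioms, and so on. Each stage is made finite by normalizing the systems and appealing to the failure of the preceding stage. Later, Sato [9] studied refutable inference through the properties of M-finite thickness and finite elasticity, and Miyahara et al. [6] carried it over to formal graph systems. We know of no proof of the theorem more direct than the original one.

Here we argue locally. If the current guess is a part of a correct system, then a single counterexample tells us where to look for one more axiom of that system. The axiom has a short head, and only its head can carry a new predicate symbol. So there are finitely many candidates, and the machine tries them all.

The ingredients have a history. The way we locate the axiom is Shapiro's diagnosis of an incomplete logic program [10]. That axioms with long heads play no part in deriving short atoms was observed by Shinohara [11], and is also used in [8]. Search trees of bounded depth are a standard device [3]. Related searches occur in work on mind change bounds for unions of pattern languages and EFSs [1, 5], and in meta-interpretive learning [7]. Our contribution is to show that these ideas give identification, refutation and predicate invention in one short argument.

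Section 2 fixes the definitions and proves two standard decidability facts. Section 3 proves the theorem, and Section 4 compares the proof with earlier ones. No result of [8] is used.

## 2. Preliminaries

We work with Smullyan's EFSs [12] in the setting of [8]. Fix a finite nonempty alphabet $\Sigma$, a countably infinite set $X$ of variables, and an effectively enumerated set $\Pi$ of predicate symbols with positive arities. As in [8], new symbols of every arity are available. We write $\#S$ for the cardinality of a set $S$.

**Definition.** A *term* is a nonempty string over $\Sigma\cup X$. An *atom* is an expression $A=p(\pi_1,\dots,\pi_k)$, where $p$ has arity $k$ and the $\pi_i$ are terms. Its *length* $\|A\|$ is the sum of the lengths $\|\pi_i\|$, so that $k\le\|A\|$. A *clause* is an expression $H\leftarrow B_1,\dots,B_r$ made of atoms, with $r\ge0$. Its *head* is $H$ and its *body* is $B_1,\dots,B_r$. Clauses that differ only in the names of variables are identified.

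An *EFS* $\Gamma$ is a finite set of clauses, called its *axioms*. The set of predicate symbols occurring in $\Gamma$ is denoted by $\mathrm{PRED}(\Gamma)$.

**Definition.** A *substitution* replaces variables by terms, and an expression without variables is *ground*. A *derivation* from $\Gamma$ is a finite tree of ground atoms in which each node, with its children as the body, forms a ground instance of an axiom of $\Gamma$. The *least Herbrand model* $M(\Gamma)$ is the set of roots of derivations from $\Gamma$.

Clearly $\Gamma\subseteq\Delta$ implies $M(\Gamma)\subseteq M(\Delta)$.

**Definition.** A clause $H\leftarrow B_1,\dots,B_r$ is *length-bounded* if
$$\|H\theta\|\ge\|B_1\theta\|+\dots+\|B_r\theta\|$$
for every substitution $\theta$. An EFS is length-bounded if all its axioms are. The class of length-bounded EFSs with at most $n$ axioms is denoted by $\mathcal{LB}^{\le n}$.

Thus no atom in a derivation from a length-bounded EFS is longer than the root. The next lemma is known [2, 13], and we include its proof for completeness.

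**Lemma 1.** (a) *It is decidable whether a given clause is length-bounded.*

(b) *Given a length-bounded EFS $\Gamma$ and a ground atom $A$, it is decidable whether $A\in M(\Gamma)$.*

**Proof.** (a) Put $d=\|H\|-\sum_i\|B_i\|$. Let $d_x$ be the number of occurrences of the variable $x$ in the head minus the number in the body. Then
$$\|H\theta\|-\sum_i\|B_i\theta\|=d+\sum_x d_x\,(\|x\theta\|-1).$$
The numbers $\|x\theta\|-1$ range independently over the nonnegative integers. Hence the clause is length-bounded exactly when $d$ and all $d_x$ are nonnegative.

(b) A derivation of $A$ uses only the finitely many ground instances in which each variable receives a string of length at most $\|A\|$. Starting from the empty set, apply these instances until no new atom arises, and check whether $A$ has been obtained. $\square$

We now state the inference problem. Let $\Pi_0\subseteq\Pi$ be a nonempty finite set, whose members are the observable predicate symbols. For a set $I$ of ground atoms, $I|_{\Pi_0}$ consists of the atoms of $I$ whose predicate symbol is in $\Pi_0$.

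**Definition.** A *fact* about $I$ is a pair $(A,t)$, where $A$ is a ground atom with predicate symbol in $\Pi_0$, and $t$ is $+$ if $A\in I$ and $-$ otherwise. A *complete presentation* of $I$ w.r.t. $\Pi_0$ is an infinite sequence that lists exactly the facts about $I$, in any order and possibly with repetitions.

A fact $(A,+)$ *contradicts* $\Gamma$ if $A\notin M(\Gamma)$, and a fact $(A,-)$ contradicts $\Gamma$ if $A\in M(\Gamma)$. An EFS is *consistent* with a collection of facts if none of them contradicts it. It is *correct* for $I$ if $M(\Gamma)|_{\Pi_0}=I|_{\Pi_0}$.

**Definition** (Mukouchi and Arikawa [8]). An *RIIM* is an algorithm that reads facts one by one, outputs EFSs as guesses, and may refute the class and stop.

A class $\mathcal C$ of EFSs is *theoretical-term-freely and refutably inferable from complete data* if for every nonempty finite $\Pi_0$ some RIIM behaves as follows, for every set $I$ of ground atoms and every complete presentation of $I$ w.r.t. $\Pi_0$.

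(i) If some EFS in $\mathcal C$ is correct for $I$, the guesses converge to one such EFS.

(ii) Otherwise the machine refutes $\mathcal C$ after finitely many facts.

The RIIM is *consistent* if each guess is consistent with the facts read so far, and it refutes only when no member of $\mathcal C$ is consistent with them. It is *responsive* if it makes a guess between any two requests for facts.

Note that $I$ need not be recursive, and that the EFSs may use predicate symbols outside $\Pi_0$, of any arity.

## 3. Refutable inference of EFSs

The proof rests on the following lemma.

**Lemma 2** (Based on [10, 11]). *Let $\Gamma$ and $\Delta$ be length-bounded EFSs, and let $A\in M(\Delta)\setminus M(\Gamma)$. Then some axiom in $\Delta\setminus\Gamma$ has a head of length at most $\|A\|$ and a body whose predicate symbols all occur in $\Gamma$.*

**Proof.** Take a derivation of $A$ from $\Delta$, and choose a deepest node outside $M(\Gamma)$. One exists, because the root is outside $M(\Gamma)$. This node and its children form a ground instance $H\theta\leftarrow B_1\theta,\dots,B_r\theta$ of an axiom $C\in\Delta$.

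Every $B_i\theta$ is in $M(\Gamma)$, so its predicate symbol occurs in $\Gamma$. Since $H\theta$ is nevertheless outside $M(\Gamma)$, we have $C\notin\Gamma$. Finally, $\|H\|\le\|H\theta\|\le\|A\|$. $\square$

**Definition.** Let $\Gamma$ be an EFS and let $l\ge1$. For $1\le k\le l$, let $q_k$ be the first symbol of arity $k$ outside $\Pi_0\cup\mathrm{PRED}(\Gamma)$. Then $N(\Gamma,l)$ is the set of length-bounded clauses $C\notin\Gamma$ whose head has length at most $l$ and whose predicate symbols lie in
$$\Pi_0\cup\mathrm{PRED}(\Gamma)\cup\{q_1,\dots,q_l\}.$$

Such a clause has at most $2l$ occurrences of constants and variables, and hence at most $2l$ atoms. So $N(\Gamma,l)$ is finite, and by Lemma 1(a) a complete list of it is computable.

**Theorem 3** (Mukouchi and Arikawa [8]). *For every $n\ge0$, the class $\mathcal{LB}^{\le n}$ is theoretical-term-freely and refutably inferable from complete data. The inference is achieved by a consistent and responsive RIIM, obtained effectively from $n$ and $\Pi_0$.*

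**Proof.** Run the procedure in Fig. 1 on a complete presentation of $I$ w.r.t. $\Pi_0$.

```
Procedure RIIM(n, Π₀);
begin
    read the first fact;
    Try(∅);
    refute the class and stop;
end;

Procedure Try(Γ);
begin
    while Γ is consistent with all facts read so far do
        output Γ and read the next fact;
    let (A, t) be the first fact read that contradicts Γ;
    if #Γ < n then
        for each C ∈ N(Γ, ‖A‖) do Try(Γ ∪ {C});
end.
```

*Fig. 1. An RIIM that adds one axiom at a time. All calls share the facts read.*

The procedure is effective by Lemma 1. It is responsive, and each guess is a member of $\mathcal{LB}^{\le n}$ consistent with the facts read so far. There are two cases.

(A) *Some while-loop runs forever.* Then the machine converges to an EFS that is consistent with every fact, and so is correct for $I$.

(B) *Every while-loop that is entered terminates.* The recursion has depth at most $n$, and each call makes finitely many direct calls. Hence Try$(\emptyset)$ returns, and the machine refutes the class after reading a finite set $D$ of facts.

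**Claim.** *No EFS in $\mathcal{LB}^{\le n}$ is consistent with $D$.*

**Proof of the claim.** Suppose otherwise. Consider the pairs $\Gamma\subseteq\Delta$ such that Try$(\Gamma)$ was called and $\Delta\in\mathcal{LB}^{\le n}$ is consistent with $D$. There is such a pair with $\Gamma=\emptyset$. Choose a pair with $\#\Gamma$ largest, and let $(A,t)\in D$ be the fact selected in a call of Try$(\Gamma)$.

This fact contradicts $\Gamma$ but not $\Delta$. Since $M(\Gamma)\subseteq M(\Delta)$, it follows that $A\in M(\Delta)\setminus M(\Gamma)$. Let $C\in\Delta\setminus\Gamma$ be the axiom given by Lemma 2.

The predicate symbol of the head of $C$ has some arity $k\le\|A\|$. If it lies outside $\Pi_0\cup\mathrm{PRED}(\Gamma)$, interchange it with $q_k$ throughout $\Delta$. This changes neither $\Gamma$ nor $M(\Delta)|_{\Pi_0}$, so we may assume that $C\in N(\Gamma,\|A\|)$.

As $\#\Gamma<\#\Delta\le n$, the machine called Try$(\Gamma\cup\{C\})$. The pair $\Gamma\cup\{C\}\subseteq\Delta$ contradicts the maximality of $\#\Gamma$. $\square$

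If the class contains a correct EFS, the claim excludes (B), so the machine converges to a correct EFS. If it contains none, (A) is excluded, so the machine refutes the class. The claim also shows that the machine refutes only when consistency permits it. $\square$

For a unary symbol $p$, the language defined by $\Gamma$ and $p$ is $\{w\in\Sigma^+\mid p(w)\in M(\Gamma)\}$. Taking $\Pi_0=\{p\}$ gives the language form of the theorem.

**Corollary 4** ([8, Corollary 28]). *For every $n\ge0$, the languages defined by members of $\mathcal{LB}^{\le n}$ form a class that is refutably inferable from complete data.*

**Example 1.** Let $\Sigma=\{a\}$, $\Pi_0=\{p\}$ and $n=1$. Suppose the presentation begins with $(p(a),+)$, $(p(aa),+)$, $(p(aaa),-)$. The first fact contradicts the empty EFS, so the machine runs through $N(\emptyset,1)$. Only two of these clauses derive $p(a)$ on their own, namely $p(a)\leftarrow$ and $p(x)\leftarrow$. The second fact contradicts the former and the third contradicts the latter. Thus the machine refutes $\mathcal{LB}^{\le1}$ after three facts.

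## 4. Comparisons with other proofs

Our proof shares with that of [8] the decidability facts of Lemma 1, the monotonicity of $M(\Gamma)$, and the observation that short atoms need only short heads. The proof in [8] goes on through the following steps.

1. It introduces canonical forms of EFSs and reduces to systems in which every body predicate also occurs in a head (Lemma 24). Here no system is normalized. Lemma 2 supplies an axiom whose body predicates are already present, so one interchange of two symbols handles predicate invention.

2. It generates all canonical systems with a given number of axioms and a given bound on head length (Lemma 26). Here only single clauses are listed.

3. It shows that, once all systems with $m-1$ axioms have failed, so have all systems with $m$ axioms that contain a long head (Lemma 25). This step has no counterpart here. The bound for the next axiom comes from one counterexample to one guess.

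4. It proves by induction that the data stored at the end of stage $m$ exclude all normalized systems with $m$ axioms. Here there are no stages, and it suffices to consider a largest tried subset of a consistent system.

One could also argue through general criteria. The characterization in [8, Corollary 10] requires two further proofs: that the existence of a hypothesis consistent with finite data is decidable, and that every concept outside the class is excluded by finitely many facts. An argument through the properties studied in [9] must first establish them for EFSs, and finite elasticity is itself the core of Shinohara's theorem [11]. The proof in Section 3 uses none of these results.

## 5. Concluding remarks

We have traced the refutability of $\mathcal{LB}^{\le n}$ to two bounds. A counterexample bounds the choices for the next axiom, and $n$ bounds the number of choices to be made. The resulting tree can be very large, and we make no claim about efficiency.

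The argument needs only one counterexample for each rejected guess. It therefore also applies when the while-loop is replaced by a query that either confirms $\Gamma$ or returns a contradicting fact. The machine then always halts, with a correct EFS or with the verdict that the class contains none.

## References

[1] A. Ambainis, S. Jain and A. Sharma, Ordinal mind change complexity of language identification, *Theoret. Comput. Sci.* **220** (1999) 323–343.

[2] S. Arikawa, T. Shinohara and A. Yamamoto, Learning elementary formal systems, *Theoret. Comput. Sci.* **95** (1992) 97–113.

[3] R.G. Downey and M.R. Fellows, *Parameterized Complexity* (Springer, New York, 1999).

[4] E.M. Gold, Language identification in the limit, *Inform. and Control* **10** (1967) 447–474.

[5] S. Jain and A. Sharma, Elementary formal systems, intrinsic complexity, and procrastination, in: *Proc. 9th Ann. Conf. on Computational Learning Theory* (1996) 181–192.

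[6] T. Miyahara, T. Uchida, T. Shoudai, K. Takahashi and H. Ueda, Refutable inference of formal graph systems and NLC graph grammars, *RIMS Kôkyûroku* **1093** (1999).

[7] S.H. Muggleton, D. Lin and A. Tamaddoni-Nezhad, Meta-interpretive learning of higher-order dyadic datalog: predicate invention revisited, *Machine Learning* **100** (2015) 49–73.

[8] Y. Mukouchi and S. Arikawa, Towards a mathematical theory of machine discovery from facts, *Theoret. Comput. Sci.* **137** (1995) 53–84.

[9] M. Sato, Inductive inference of formal languages, *Bull. Inform. Cybernet.* **27** (1995), doi:10.5109/13444.

[10] E.Y. Shapiro, *Algorithmic Program Debugging* (MIT Press, Cambridge, MA, 1983).

[11] T. Shinohara, Rich classes inferable from positive data: length-bounded elementary formal systems, *Inform. and Comput.* **108** (1994) 175–186.

[12] R.M. Smullyan, *Theory of Formal Systems* (Princeton Univ. Press, Princeton, NJ, 1961).

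[13] A. Yamamoto, Procedural semantics and negative information of elementary formal system, *J. Logic Programming* **13** (1992) 89–97.
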